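\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\CRR}{\mathrm{CRR}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mar}{\mathfrak m_\alpha}
\newcommand{\dete}{\mathfrak s_\alpha}

\title{Network-Dependent Limits of Contagion Inference\\ under Monotone Background Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor who sees everyone's past behavior may respond to strangers as well as to contacts. Clark (2026) allows such dependence and obtains root-$n$ confidence limits for contagion under a finite-frame bridge, an exact balance condition on the realized baseline. We study the best possible inference without that condition, for independent baseline states, conditionally independent outcomes, and monotone responses. On regular networks of fixed degree, his actor-sum limit can then report contagion with probability tending to one although no actor responds to any neighbor and there is no latent homophily. Every valid replacement pays a price that depends on the network. Consider level $\alpha\le1/4$, fair-coin baselines, and $d$-regular networks with $d\le\alpha n^{1/2-\gamma}$ for a fixed $\gamma>0$, and put $k=\alpha\sqrt n$. The optimal margin of a lower confidence limit has order $(dk)^{-1/2}$ on near-optimal expanders and $k^{-1/2}$ on disjoint complete bipartite graphs. The smallest detectable per-tie effect has order $(dk)^{-1/2}$ and $d^{-1/4}k^{-1/2}$, respectively. These are the best and worst cases for both problems. A finite-sample limit built from the leading $\lceil k\rceil$ singular values of the network attains both margins and permits sensitivity adjustment for latent homophily.
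\end{abstract}

\noindent\textbf{MSC:} 62D20, 91D30, 62C20, 62G15.\\
\textbf{Keywords:} contagion, interference, minimax lower bound, monotone response, social networks, risk ratio.

\section{Introduction}

Evidence that behavior spreads along social ties usually comes from comparing egos whose contacts have adopted it with egos whose contacts have not. Latent homophily is the best-known threat to this comparison \cite{ST}. Clark \cite{Clark} bounds that threat with selection-bias inequalities \cite{DV,SV}. His target changes one alter's lagged state, and it allows the ego's response to depend on the lagged states of all other actors. This generality suits his application, in which every legislator saw the whole first roll call before voting again.

The generality has a cost at the inference stage. The actor-sum limit of \cite[Theorem 5.1]{Clark} requires a \emph{finite-frame causal bridge}: within latent type, the realized exposure arms must have exactly the same average potential risks. Clark points out that his population assumptions do not imply this, and his simulations detect violations. One might expect independent baseline states to make the bridge hold closely enough for root-$n$ inference.

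We show that this expectation fails, and we measure what can be achieved instead. We assume independent baseline states, conditionally independent outcomes, and responses that are nondecreasing in every lagged state. The lower bounds use fair-coin baselines, so latent homophily plays no part in them. There are three main findings.

First, influence from non-neighbors can imitate ordinary contagion. On any bounded-degree network without isolated nodes, take a generalized linear contagion model with unknown intercept and coefficient $o(n^{-1/4})$. No test has nontrivial worst-case power to distinguish it from monotone responses that ignore all neighbors. On regular networks of fixed degree, the coverage of the actor-sum limit consequently tends to zero in examples that meet all of its conditions except the bridge.

Second, the attainable precision depends on how ties are arranged. With $k=\alpha\sqrt n$, we construct a level-$\alpha$ lower limit whose margin is of order $\bar\lambda/\sqrt k$. Here $\bar\lambda$ is the root mean square of the leading $\lceil k\rceil$ normalized singular values of the network. For regular networks of degree $d\le k$, this order is optimal on near-optimal expanders, on their blow-ups, and on networks with small communities. Additional ties improve precision by a factor $\sqrt d$ in the first case and not at all in the last. The factor $\alpha^{-1/2}$ is also necessary, so a normal quantile gives the wrong dependence on the level.

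Third, detecting contagion can be easier than bounding its realized size. For $d\le kn^{-\gamma}$, the worst-case detection boundary over $d$-regular networks is of order $d^{-1/4}k^{-1/2}$. This is smaller than the worst-case margin by a factor $d^{1/4}$.

Apart from \cite{Clark}, the closest work is that of S\"avje, Aronow and Hudgens \cite{SAH}. On a perfect matching, our target is, after relabeling, a ratio version of their assignment-conditional effect. They prove consistency for its expectation when a vanishing fraction of pairs of units is affected by a common treatment, and they show that conventional variance estimators can fail. Our responses may all depend on every treatment. Choi \cite{Choi} also uses monotonicity in place of a known interference structure, but bounds effects relative to treating no one. Basse and Airoldi \cite{BA} prove impossibility results for global effects under unrestricted interference.

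Recent minimax theory for network experiments \cite{KHS,KA} takes an interference graph or exposure mapping as correct. In our problem the network defines the target and does not confine the interference. Work on optimal conservative variance estimation \cite{HMS,Yap} concerns the variation of an estimator around its mean. Our obstruction lies between the conditional mean and the causal target, and it applies to every procedure.

The upper bounds use two standard tools: the bound on influences of monotone functions \cite{OD} and the discrete Skorokhod isometry \cite{Privault}. The lower-bound construction is inspired by Talagrand's random monotone functions \cite{Talagrand} and by the use of shared Poisson processes to couple distributions \cite{LE}. Its new feature is that the monotone functions reproduce the full data law of a contagion model while typically being constant near the realized baseline.

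Section~\ref{sec:setup} gives the model and Section~\ref{sec:targets} the targets. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. Proofs are in Appendix~\ref{app:proofs}.

\section{Notation and Setup}\label{sec:setup}

Let $A$ be the adjacency matrix of a fixed undirected network on $n$ nodes with at least one edge. Ego $i$ has neighborhood $N_i$ and degree $d_i$. There are $m=\sum_id_i$ connected ordered dyads, which we call rows. We condition on $A$ and on the latent types $U_1,\dots,U_n$, and we use a single measured stratum. Write $Z_j=Y_j^{t-1}$ for the baseline state and $Y_i=Y_i^t$ for the outcome.

\begin{assumption}[Independent baseline]\label{as:base}
The $Z_j$ are independent Bernoulli variables with unknown means $\pi_j=\pi(U_j)\in(0,1)$.
\end{assumption}

Ties may depend on the latent types in any way, so latent homophily is allowed. We call the baseline \emph{fair} when every $\pi_j=1/2$.

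\begin{assumption}[Monotone response]\label{as:mono}
Given $Z$, the $Y_i$ are independent Bernoulli variables with means $f_i(Z)$. Each $f_i:\{0,1\}^n\to(0,1]$ is nondecreasing in every coordinate, and $f_i(z)$ is the risk of ego $i$ when the baseline is set to $z$.
\end{assumption}

We call $f=(f_1,\dots,f_n)$ a response array. Conditional independence implies the actor dissociation assumed in \cite{Clark}.

Let $z^{j\to y}$ be $z$ with coordinate $j$ set to $y$, and let $z^{B\to0}$ be $z$ with the coordinates in $B$ set to zero. Put
\[
D_jF(z)=F(z^{j\to1})-F(z^{j\to0}),\qquad X_B(z)=\sum_{j\in B}(z_j-\tfrac12).
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $A$ divided by the mean degree $m/n$. For a level $\alpha$, define
\[
k=\alpha\sqrt n,\qquad
\bar\lambda^2=\frac1{\lceil k\rceil}\sum_{l=1}^{\lceil k\rceil}\lambda_l^2,\qquad
\omega=\frac{\bar\lambda}{\sqrt k}.
\]
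On a $d$-regular network, $\lambda_1=1$ and $\sum_l\lambda_l^2=n/d$, so $d^{-1/2}\le\bar\lambda\le1$.

\section{Risk-Ratio Targets}\label{sec:targets}

\begin{definition}[Realized-frame connected effect]
Following \cite[Section 5.2]{Clark}, let
\[
R_y=\frac1m\sum_{i,j}A_{ij}f_i(Z^{j\to y}),\qquad \CRR=\frac{R_1}{R_0}.
\]
The realized risk difference is $\tau=R_1-R_0$, and its population version is $\bar\tau(f)=E\tau$.
\end{definition}

To compare procedures, we keep risks away from zero and one.

\begin{definition}[Response classes]
The class $\mathcal M$ consists of the monotone arrays with values in $[1/4,3/4]$. An array is \emph{tie-free} if no $f_i$ depends on any coordinate in $N_i$. It is \emph{local} if each $f_i$ depends only on coordinates in $N_i$. The corresponding subclasses of $\mathcal M$ are $\mathcal M_0$ and $\mathcal M_{\rm loc}$.
\end{definition}

A tie-free array has $\CRR=1$ at every baseline, and its population effect is also null. The next two definitions use the fair baseline.

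\begin{definition}[Optimal margin]
The margin $\mar(A)$ is the infimum of the $\epsilon\ge0$ for which some statistic $L(Z,Y)$ satisfies, for every $f\in\mathcal M$,
\[
P_f(L\le\CRR)\ge1-\alpha,\qquad P_f(L\ge\CRR-\epsilon)\ge\tfrac12 .
\]
\end{definition}

\begin{definition}[Detection boundary]
The boundary $\dete(A)$ is the infimum of the $\epsilon\ge0$ for which some test has size at most $\alpha$ over $\mathcal M_0$ and power at least $1/2$ at every $f\in\mathcal M_{\rm loc}$ with $\bar\tau(f)\ge\epsilon$.
\end{definition}

These probabilities average over the baseline. Lower bounds on the two quantities therefore apply also to procedures that are valid conditionally on every baseline.

\section{One-Sided Inference without the Bridge}\label{sec:upper}

\subsection{A sensitivity-adjusted lower limit}

Write $I_{jy}=I(Z_j=y)$ and $\pi_{jy}=P(Z_j=y)$. Define
\[
\widehat q_y=\frac1m\sum_{i,j}A_{ij}I_{jy},\qquad
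\widehat R_y=\frac{\sum_{i,j}A_{ij}I_{jy}Y_i}{m\widehat q_y},\qquad
\mu_y=\frac{\sum_{i,j}A_{ij}\pi_{jy}f_i(Z^{j\to y})}{\sum_{i,j}A_{ij}\pi_{jy}}.
\]
Both $\mu_y$ and $R_y$ are weighted averages of the mean potential risks within latent dyad types. The weights are the expected type shares in arm $y$ for $\mu_y$, and the shares among all rows for $R_y$. The argument of \cite[Proposition 4.1]{Clark} therefore shows that the event
\[
\mathcal E_{BF}=\{\mu_1/\mu_0\le BF\cdot\CRR\}
\]
holds whenever $BF$ is at least the connected bias factor computed from these risks and shares. No bridge is used in this step. Under a fair baseline, $\mu_y=R_y$ and $BF=1$ suffices.

\begin{theorem}[Spectral lower limit]\label{thm:limit}
Suppose Assumptions~\ref{as:base} and~\ref{as:mono} hold, $\alpha\le1/4$, and $k\ge1$. For a prespecified $BF\ge1$, let
\[
L(BF)=\frac1{BF}\cdot\frac{(\widehat R_1-7\omega/\widehat q_1)_+}{\widehat R_0+7\omega/\widehat q_0},
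\]
with $L(BF)=0$ if an arm is empty. Then, on every network,
\[
P\bigl(\mathcal E_{BF}\cap\{L(BF)>\CRR\}\bigr)\le\alpha .
\]
\end{theorem}

The proof splits the spectrum at index $\lceil k\rceil$. A first-moment bound controls the leading part and a second-moment bound controls the rest.

\subsection{Margins and tests}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\alpha\le1/4$ and $k\ge1$.
\begin{enumerate}
\item On every network, $\mar(A)\le900\,\bar\lambda/\sqrt k$.
\item On every $d$-regular network, $\dete(A)\le31\min\{\bar\lambda,d^{-1/4}\}/\sqrt k$.
\end{enumerate}
\end{theorem}

The additional term $d^{-1/4}$ is available for testing because a tie-free response ignores a whole neighborhood at once.

\section{Lower Bounds}\label{sec:lower}

The baseline is fair throughout this section.

\subsection{Imitating contagion with coalitions}

One lemma supplies all of our lower bounds. Let $\mathcal I$ be a finite set, and let $h_b:\{0,1\}^n\to(0,3]$ be nondecreasing for each $b\in\mathcal I$. For $a\ge0$, let $Q_a$ be the law of $(Z,C)$ under which, given $Z$, the binary variables $C_b$ are independent with
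\[
P(C_b=1\mid Z)=1-e^{-ah_b(Z)}.
\]
We write $Q_a\phi$ for the expectation of $\phi(Z,C)$.

For each $z$, fix a nonempty set $\mathcal B(z)$ of comparison baselines. A map $\chi:\{0,1\}^n\to\{0,1\}^{\mathcal I}$ is \emph{frozen} at $z$ if $\chi(z')=\chi(z)$ for all $z'\in\mathcal B(z)$. For a subset $\Gamma\subseteq\mathcal I$, called a coalition, and for $\sigma>0$, put
\begin{align*}
\Delta_z(\Gamma)&=\max_{z'\in\mathcal B(z)}\sum_{b\in\Gamma}|\log h_b(z')-\log h_b(z)|,\\
p_z(\Gamma)&=\prod_{b\in\Gamma}\bigl(1-e^{-\sigma h_b(z)}\bigr)\prod_{b\notin\Gamma}e^{-\sigma h_b(z)}.
\end{align*}

\begin{lemma}[Coalition bound]\label{lem:coalition}
Let $0<\alpha\le1$, $0<\sigma\le1/3$, and $\Var\{\sum_bh_b(Z)\}\le\nu^2$ with $\nu>0$. Suppose that $\phi$ takes values in $[0,1]$ and that every nondecreasing $\chi$ satisfies
\begin{equation}\label{eq:size}
E\bigl[\phi\{Z,\chi(Z)\}\,I(\chi\text{ is frozen at }Z)\bigr]\le\alpha .
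\end{equation}
Then
\begin{equation}\label{eq:coalition}
\min_{1/2\le a\le5/2}Q_a\phi\le\alpha+4\sqrt{\alpha\sigma\nu}+8\sigma
+\frac4\sigma\max_z\sum_\Gamma p_z(\Gamma)\sinh\{2\Delta_z(\Gamma)\}.
\end{equation}
If \eqref{eq:size} holds for all maps $\chi$, then \eqref{eq:coalition} holds without the term $4\sqrt{\alpha\sigma\nu}$ and with $\Delta_z(\mathcal I)$ in place of $\Delta_z(\Gamma)$.
\end{lemma}

In the construction, each coalition switches on when the baseline passes a random threshold. About $1/\sigma$ coalitions are active. Given their number, their union has exactly the conditional law prescribed by some $Q_a$. Because they are few, usually none is near its threshold, and small interventions change nothing. Monotonicity forces the number of active coalitions to drift with the baseline, and the term $4\sqrt{\alpha\sigma\nu}$ pays for that drift.

\subsection{Bounded degree and the actor-sum limit}

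Consider a complementary log-log contagion model, rescaled to $[1/4,3/4]$:
\[
f_i^{a,\beta}(z)=\frac14+\frac12\Bigl[1-\exp\bigl\{-ae^{\beta\bar z_{N_i}}\bigr\}\Bigr],
\qquad \bar z_{N_i}=\frac1{d_i}\sum_{j\in N_i}z_j .
\]
For $a\in[1/2,5/2]$ and $0<\beta\le1$, each focal effect $D_jf_i^{a,\beta}$, $j\in N_i$, lies between absolute positive multiples of $\beta/d_i$.

\begin{theorem}[Non-neighbors can imitate contagion]\label{thm:imitate}
Let all degrees lie between $1$ and $d$, and let $\alpha,\beta\in(0,1]$. Every test $\psi$ of size at most $\alpha$ over $\mathcal M_0$ satisfies
\[
\min_{1/2\le a\le5/2}E_{f^{a,\beta}}\psi\le\alpha+23d\max\bigl\{(k\beta^2)^{1/3},\beta^{1/2}\bigr\}.
\]
If the size is at most $\alpha$ over all tie-free arrays with values in $[1/4,3/4]$, monotone or not, the right side can be replaced by $\alpha+23d\beta^{1/2}$.
\end{theorem}

The second bound does not involve $n$. Without some restriction such as monotonicity, a sufficiently small fixed effect cannot be detected consistently.

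\begin{corollary}[The bridge cannot be dropped]\label{cor:as}
Fix $d\ge1$, a sequence of $d$-regular networks, and $0\le\epsilon_n=o(n^{-1/4})$. Let $L^{\rm AS}$ be the actor-sum limit of \cite[Theorem 5.1]{Clark}, with $BF=1$ and a fixed nominal level. There are arrays $f^{(n)}\in\mathcal M_0$, so that $\CRR=1$, for which
\[
P_{f^{(n)}}\bigl(L^{\rm AS}>1+\epsilon_n\bigr)\to1 .
\]
Population mean exchangeability and actor dissociation hold exactly. The positivity, covariance, and rate conditions of that theorem hold on frames of probability tending to one.
\end{corollary}

This does not contradict \cite{Clark}. The limit continues to cover the conditional observed risk ratio, and it is the bridge to the causal ratio that fails.

\subsection{Growing degree}

\begin{definition}[Block cover]
An \emph{$(r,s)$-cover} is a partition of the nodes into blocks of size at most $s$, together with a set $\mathcal J_i$ of at most $r$ blocks for each ego, such that at least $m/2$ rows are covered. Row $(i,j)$ is covered if the block containing $j$ belongs to $\mathcal J_i$.
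\end{definition}

Every $d$-regular network has a $(d,1)$-cover. A network with at least half of its ties inside disjoint communities of size at most $s$ has a $(1,s)$-cover.

The \emph{$s$-fold blow-up} of an $r$-regular graph replaces each node by a block of $s$ nodes and each edge by a complete bipartite graph. It has degree $rs$, and each neighborhood is a union of $r$ blocks. It therefore has an $(r,s)$-cover.

\begin{theorem}[Margin lower bound]\label{thm:margin}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $\alpha\le1/4$, and a regular network has an $(r,s)$-cover with $rs\le k$, then
\[
\mar(A)\ge c\,(rk)^{-1/2}.
\]
\end{theorem}

\begin{theorem}[Detection lower bound]\label{thm:detect}
For each $\gamma>0$ there are $c_\gamma>0$ and $n_\gamma$ with the following property. If $n\ge n_\gamma$, $\alpha\le1/4$, and the network is an $s$-fold blow-up of an $r$-regular graph with $rs\le kn^{-\gamma}$, then
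\[
\dete(A)\ge c_\gamma\,s^{-1/4}(rk)^{-1/2}.
\]
\end{theorem}

Fix $C_0\ge1$, and call a $d$-regular graph a \emph{near-optimal expander} if $\lambda_2\le C_0/\sqrt d$. For large enough $C_0$, uniformly random regular graphs in our range of degrees have this property with high probability \cite{CGJ}.

\begin{corollary}[Best and worst networks]\label{cor:sharp}
Let $\alpha\le1/4$ and $d\le kn^{-\gamma}$, with $n$ sufficiently large given $\gamma$. Every $d$-regular network satisfies
\[
(dk)^{-1/2}\lesssim\mar(A)\lesssim k^{-1/2},\qquad
(dk)^{-1/2}\lesssim\dete(A)\lesssim d^{-1/4}k^{-1/2}.
\]
All four endpoints are attained, with the following exact orders.
\begin{center}
\begin{tabular}{lcc}
\hline
Network & $\mar(A)$ & $\dete(A)$\\
\hline
Near-optimal expander & $(dk)^{-1/2}$ & $(dk)^{-1/2}$\\
Disjoint copies of $K_{d,d}$ & $k^{-1/2}$ & $d^{-1/4}k^{-1/2}$\\
\hline
\end{tabular}
\end{center}
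Moreover, $\mar(A)\asymp\omega\asymp(rk)^{-1/2}$ on blow-ups of $r$-regular near-optimal expanders, and $\mar(A)\asymp\omega\asymp k^{-1/2}$ on regular networks having a $(1,s)$-cover with $s\le k$. Constants depend only on $\gamma$ and $C_0$. The statements about $\mar$ need only $d\le k$.
\end{corollary}

The constants do not depend on $\alpha$, so the orders are sharp in the level as well as in $n$ and $d$.

\section{Discussion}

The finite-frame bridge carries substantial inferential content. With independent baseline states and monotone responses in its place, the best margin at fixed degree and level is of order $n^{-1/4}$. A higher degree reduces this margin on expanders but not on networks of small communities. An analyst who reports a root-$n$ limit on a sparse network is therefore relying on some further restriction on responses, such as locality.

The coalition arrays are worst cases and are not proposed as models of behavior. Our constants are also crude. In the congressional application of \cite{Clark}, $n=433$ and $\alpha=0.05$ give $k\approx1.04$, at which Theorem~\ref{thm:limit} is uninformative. That network is irregular and its mean degree exceeds $k$, so our sharp rates give no verdict on the empirical conclusion.

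We have not determined the optimal order for every individual network, or for degrees above $k$. The upper bounds also use one measured stratum and conditionally independent outcomes. These questions remain open.

\appendix
\section{Proofs}\label{app:proofs}

We first prove the upper bounds, then the coalition lemma, and then its applications. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Moment bounds}

Assume Assumptions~\ref{as:base} and~\ref{as:mono}. Put $x_j=Z_j-\pi_j$ and $v_j=\pi_j(1-\pi_j)$. For nondecreasing $F$ with values in $[0,1]$ and weights $u_j\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:influence}
\sum_ju_jv_jE|D_jF|=\operatorname{Cov}\Bigl(F,\sum_ju_jZ_j\Bigr)\le\tfrac14\|u\|_2 .
\end{equation}
For any real $n\times n$ matrix $W$, define
\[
S_y(W)=\sum_{i,j}W_{ij}x_jf_i(Z^{j\to y}).
\]

\begin{lemma}\label{lem:moments}
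For $y\in\{0,1\}$,
\[
E|S_y(W)|\le\tfrac34\sqrt n\,\|W\|_F,\qquad
ES_y(W)^2\le\|W\|^2\bigl(n+\tfrac14n^{3/2}\bigr).
\]
\end{lemma}

\begin{proof}
We have $f_i(Z^{j\to y})=f_i(Z)+(y-Z_j)D_jf_i$. Also, $D_jf_i$ is independent of $Z_j$, and $E|x_j(y-Z_j)|=v_j$. By \eqref{eq:influence}, the contribution of ego $i$ has mean absolute value at most
\[
E\Bigl|\sum_jW_{ij}x_j\Bigr|+\sum_j|W_{ij}|v_jED_jf_i\le\tfrac34\|W_{i\cdot}\|_2 .
\]
Summing over $i$ and applying Cauchy--Schwarz proves the first bound.

For the second, let $G=W^\top f$ and $g_j=G_j(Z^{j\to y})$, so that $S_y(W)=\sum_jx_jg_j$ and $g_j$ is free of $Z_j$. For $j\ne l$, write $g_j$ as an affine function of $x_l$ and $g_l$ as an affine function of $x_j$. This gives
\[
E(x_jx_lg_jg_l)=v_jv_lE(D_lg_j\,D_jg_l).
\]
Using $2ab\le a^2+b^2$,
\[
ES_y(W)^2\le\sum_jv_jEg_j^2+\sum_{j\ne l}v_jv_lE(D_lg_j)^2 .
\]
Since $v_j\le\pi_{jy}$, every nonnegative $F$ satisfies $v_jEF(Z^{j\to y})\le EF(Z)$. Apply this to $G_j^2$ and to $(D_lG_j)^2$. The last display is then at most
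\[
E\|W^\top f\|_2^2+\sum_lv_lE\|W^\top D_lf\|_2^2
\le\|W\|^2\Bigl\{n+\sum_{i,l}v_lE(D_lf_i)^2\Bigr\}.
\]
Finally, $(D_lf_i)^2\le D_lf_i$, and \eqref{eq:influence} bounds the sum over $l$ by $\sqrt n/4$.
\end{proof}

Let $w$ be the vector with entries $w_j=d_j/m$.

\begin{lemma}\label{lem:tail}
Let $\alpha\le1/4$ and $k\ge1$. Then $\|w\|_2\le\sqrt2\,\alpha\omega$. Every random variable $V$ with $EV^2\le\|w\|_2^2$ satisfies
\[
P\{|S_y(A/m)+V|>7\omega\}\le\alpha/2 .
\]
\end{lemma}

\begin{proof}
The singular values of $A/m$ are $\lambda_l/n$. Write $A/m=W_1+W_2$, where $W_1$ keeps the leading $\lceil k\rceil\le2k$ terms of the singular value decomposition. Then
\[
\sqrt n\,\|W_1\|_F\le\bar\lambda\sqrt{2k/n}=\sqrt2\,\alpha\omega,\qquad \|W_2\|\le\bar\lambda/n .
\]
The first claim follows from $\|w\|_2\le\sqrt n\,\|A/m\|\le\sqrt n\,\|W_1\|_F$.

Because $n^{-1/2}\le\alpha\le1/4$, Lemma~\ref{lem:moments} gives
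\[
ES_y(W_2)^2\le\frac{\bar\lambda^2}{2\sqrt n}=\frac{\alpha\omega^2}2 .
\]
Also $EV^2\le2\alpha^2\omega^2\le\alpha\omega^2/2$, so $E\{S_y(W_2)+V\}^2\le2\alpha\omega^2$. By Markov's inequality and Lemma~\ref{lem:moments},
\[
P\{|S_y(W_1)|>4\omega\}+P\{|S_y(W_2)+V|>3\omega\}
\le\Bigl(\frac{3\sqrt2}{16}+\frac29\Bigr)\alpha<\frac\alpha2 .\qedhere
\]
\end{proof}

We also use a standard variance bound. If $F_1,\dots,F_n$ are functions of independent inputs, and each input enters at most $d$ of them, then
\begin{equation}\label{eq:read}
\Var\Bigl(\sum_iF_i\Bigr)\le d\sum_i\Var(F_i).
\end{equation}
Indeed, each nonconstant Hoeffding component of the sum receives at most $d$ contributions, and Cauchy--Schwarz applies to each component.

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $e_y=m^{-1}\sum_{i,j}A_{ij}I_{jy}(Y_i-\mu_y)$. The identity $I_{jy}f_i(Z)=I_{jy}f_i(Z^{j\to y})$ and the definition of $\mu_y$ give
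\[
e_y=(2y-1)\Bigl\{S_y(A/m)-\mu_y\sum_jw_jx_j\Bigr\}
+\frac1m\sum_{i,j}A_{ij}I_{jy}\{Y_i-f_i(Z)\}.
\]
The term containing $\mu_y$ has $L^2$ norm at most $\|w\|_2/2$, since $\mu_y\le1$. The last term has the same bound by conditional independence. Lemma~\ref{lem:tail} shows that $\max_y|e_y|\le7\omega$ with probability at least $1-\alpha$.

When both arms are nonempty, $e_y=\widehat q_y(\widehat R_y-\mu_y)$. On the event just described we therefore have $BF\cdot L(BF)\le\mu_1/\mu_0$. Intersecting with $\mathcal E_{BF}$ gives $L(BF)\le\CRR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first part, if $\omega>1/2$, take $L=0$, whose margin is at most $3$. Otherwise take $L(1)$, which is valid by Theorem~\ref{thm:limit}. Chebyshev's inequality gives
\[
P(\min_y\widehat q_y<1/4)\le4\|w\|_2^2\le1/8 .
\]
With probability at least $5/8$, both $\widehat q_y\ge1/4$ and both $|e_y|\le7\omega$. Since $\mu_y=R_y\in[1/4,3/4]$, on that event
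\[
L(1)\ge\frac{R_1-56\omega}{R_0+56\omega}
\ge\CRR-56\omega\,\frac{R_0+R_1}{R_0^2}\ge\CRR-896\omega .
\]

For the second part, let
\[
T=\frac4{nd}\sum_iX_{N_i}(Z)Y_i,\qquad t_*=\min\{\bar\lambda,d^{-1/4}\}/\sqrt k,
\]
and reject when $T>28t_*$. We bound the size in two ways. Let $f\in\mathcal M_0$. First, $T/4$ equals $S_1(A/m)$ plus outcome noise of $L^2$ norm at most $\|w\|_2$. Lemma~\ref{lem:tail} gives $P(T>28\omega)\le\alpha$.

Second, fix $i\ne i'$ and put $O=N_i\cap N_{i'}$, $B=N_i\setminus O$, and $B'=N_{i'}\setminus O$. Let $E'$ denote expectation given the baseline outside $N_i\cup N_{i'}$. Under this conditioning, $f_i$ depends only on $Z_{B'}$ and $f_{i'}$ only on $Z_B$. Hence
\[
E'(X_{N_i}Y_iX_{N_{i'}}Y_{i'})=\tfrac14|O|\,E'(f_if_{i'})+E'(X_{B'}f_i)\,E'(X_Bf_{i'}).
\]
By monotonicity and \eqref{eq:influence}, both factors of the last product lie in $[0,\sqrt d/4]$. The first factor has mean at most $\frac14\sum_{l\in N_{i'}}ED_lf_i$. By \eqref{eq:influence} again, these means sum over $i'$ to at most $d\sqrt n/4$. The diagonal term is at most $|N_i|/4$, and $\sum_{i'}|N_i\cap N_{i'}|=d^2$. Thus
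\[
ET^2\le\frac{16}{nd^2}\Bigl(\frac{d^2}4+\frac{d^{3/2}\sqrt n}{16}\Bigr)\le\frac5{\sqrt{nd}} .
\]
This gives $P(T>28d^{-1/4}k^{-1/2})\le\alpha$, so the test has size at most $\alpha$.

For local $f$, we have $ET=\bar\tau(f)$. Represent the outcome noise by independent uniform variables. Then \eqref{eq:read} gives $\Var(T)\le4/n$. We also have $n^{-1/2}\le t_*$, because $n^{-1/2}=\|w\|_2\le\omega$ and $d\le n$. If $\bar\tau(f)\ge31t_*$, Chebyshev's inequality gives power at least $5/9$.
\end{proof}

\subsection{The coalition construction}

\begin{proof}[Proof of Lemma~\ref{lem:coalition}]
Put
\[
H=\sum_bh_b,\qquad \Psi(z)=\sigma\{H(z)-EH(Z)\},\qquad t=\sqrt{\sigma\nu/\alpha}.
\]
Let $\Pi_\Gamma$, $\Gamma\subseteq\mathcal I$, be unit-rate Poisson counting processes, and let $\zeta$ be uniform on $[-t,t+\log2]$. Take these objects and $Z$ to be mutually independent. Define
\begin{equation}\label{eq:ell}
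\ell_\Gamma(z)=\sigma^{-1}e^{\zeta+\Psi(z)}p_z(\Gamma)
=\sigma^{-1}e^{\zeta-\sigma EH(Z)}\prod_{b\in\Gamma}\bigl(e^{\sigma h_b(z)}-1\bigr)
\end{equation}
and
\[
\chi_b(z)=I\bigl[\Pi_\Gamma\{\ell_\Gamma(z)\}\ge1\text{ for some }\Gamma\ni b\bigr].
\]
The second form in \eqref{eq:ell} shows that every realization of $\chi$ is nondecreasing. Let $F=\phi\{Z,\chi(Z)\}I(\chi\text{ is frozen at }Z)$. Since $\chi$ is independent of $Z$, \eqref{eq:size} gives $EF\le\alpha$.

\emph{Step 1: removing the drift.}
Define a second law $\widetilde P$ by setting $\zeta=\zeta'-\Psi(Z)$, where $\zeta'$ is uniform on $[0,\log2]$ and independent of $(Z,\Pi)$. The law of $(Z,\Pi)$ is unchanged. On $\{|\Psi(Z)|\le t\}$, the new conditional density of $\zeta$ is at most $1+2t/\log2\le1+3t$ times the old one. Markov's inequality gives $P\{|\Psi(Z)|>t\}\le\sigma\nu/t$. Therefore
\begin{equation}\label{eq:step1}
\widetilde EF\le(1+3t)\alpha+\sigma\nu/t=\alpha+4\sqrt{\alpha\sigma\nu}.
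\end{equation}
Under $\widetilde P$, we have $\ell_\Gamma(Z)=e^{\zeta'}p_Z(\Gamma)/\sigma\le2p_Z(\Gamma)/\sigma$.

\emph{Step 2: freezing.}
For $0<u\le1$, the derivative of $\log(e^u-1)$ with respect to $\log u$ is $u/(1-e^{-u})\le2$. Since $\sigma h_b\le1$, \eqref{eq:ell} implies
\[
|\log\ell_\Gamma(z')-\log\ell_\Gamma(Z)|\le2\Delta_Z(\Gamma)\qquad\text{for all }z'\in\mathcal B(Z).
\]
If $\chi$ is not frozen at $Z$, some $\Pi_\Gamma$ has a point between $e^{-2\Delta_Z(\Gamma)}\ell_\Gamma(Z)$ and $e^{2\Delta_Z(\Gamma)}\ell_\Gamma(Z)$. Condition on $(Z,\zeta')$ and sum the lengths of these intervals to obtain
\begin{equation}\label{eq:step2}
\widetilde P(\chi\text{ is not frozen at }Z)
\le\frac4\sigma\max_z\sum_\Gamma p_z(\Gamma)\sinh\{2\Delta_z(\Gamma)\}.
\end{equation}

\emph{Step 3: the observed law.}
Let $K=\sum_\Gamma\Pi_\Gamma\{\ell_\Gamma(Z)\}$, where the sum includes the empty coalition. Under $\widetilde P$ and given $(Z,\zeta')$, it is Poisson with mean $e^{\zeta'}/\sigma$. Hence $K$ is independent of $Z$.

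Given $(Z,\zeta',K)$, the coalition counts are those of $K$ independent draws from $p_Z$. Each draw contains the elements $b$ independently. Their union therefore omits the elements independently, with probabilities $e^{-K\sigma h_b(Z)}$. Thus, given $K$, the pair $(Z,\chi(Z))$ has law $Q_{\sigma K}$.

Given $\zeta'$, the variable $\sigma K$ has mean in $[1,2]$ and variance at most $2\sigma$. It leaves $[1/2,5/2]$ with probability at most $8\sigma$. Consequently,
\[
\min_{1/2\le a\le5/2}Q_a\phi\le\widetilde E\phi\{Z,\chi(Z)\}+8\sigma .
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2} proves \eqref{eq:coalition}.

For the last assertion, use $\ell_\Gamma(z)=p_z(\Gamma)/\sigma$ and make no change of measure, so that $EF\le\alpha$ is used directly. For $u\le1$, both $\log(1-e^{-u})$ and $-u$ have derivative at most one in absolute value with respect to $\log u$. Thus $\log\ell_\Gamma$ changes by at most $\Delta_z(\mathcal I)$ between $z$ and any point of $\mathcal B(z)$. Steps 2 and 3 now apply with $\zeta'=0$.
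\end{proof}

In the applications we use two elementary facts. First, $\sinh u\le5u/4$ for $0\le u\le1$. Second, if changing any one coordinate changes $\sum_bh_b$ by at most $u$, then the Efron--Stein inequality allows $\nu=u\sqrt n/2$.

\subsection{Bounded degree}

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
Take $\mathcal I=\{1,\dots,n\}$, $h_i(z)=e^{\beta\bar z_{N_i}}$, and $\mathcal B(z)=\{z^{N_i\to0}:1\le i\le n\}$. Let $\phi(z,C)$ be the mean of $\psi(z,Y)$ when the $Y_i$ are independent with risks $1/4+C_i/2$. Then $Q_a\phi=E_{f^{a,\beta}}\psi$.

For nondecreasing $\chi$, the array
\[
f_i(z)=\tfrac14+\tfrac12\chi_i(z^{N_i\to0})
\]
belongs to $\mathcal M_0$. It equals $1/4+\chi_i(z)/2$ wherever $\chi$ is frozen. The size restriction therefore implies \eqref{eq:size}.

Changing one coordinate changes at most $d$ of the $\log h_i$, each by at most $\beta$. Hence $\Delta_z(\mathcal I)\le d^2\beta$, and we may take $\nu=\frac32d\beta\sqrt n$. Put
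\[
\epsilon=d\max\{(k\beta^2)^{1/3},\beta^{1/2}\},\qquad \sigma=d^2\beta/\epsilon\le\epsilon .
\]
We may assume $\epsilon<1/23$. Since $\alpha\sigma\nu\le\frac32\epsilon^2$, the three error terms in \eqref{eq:coalition} are at most $5\epsilon$, $8\epsilon$, and $10\epsilon$. This proves the first claim.

For the second, the displayed array is tie-free for every $\chi$. Apply the last assertion of Lemma~\ref{lem:coalition} with $\sigma=\epsilon=d\beta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
The limit is $L^{\rm AS}=(\widehat R_1/\widehat R_0)\exp(-z_*\widehat\sigma)$, where $z_*$ is a fixed normal quantile. We set it to zero when it is undefined. The quantity $\widehat\sigma^2$ is the sum over actors of the squared total score of the rows involving that actor. A row $(i,j)$ in arm $y$ has score $\pm(Y_i-\widehat R_y)/(m\widehat q_y\widehat R_y)$. Thus $\widehat\sigma=O(n^{-1/2})$ whenever all $\widehat q_y$ and $\widehat R_y$ exceed $1/5$.

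Choose $\beta_n=o(n^{-1/4})$ with $\beta_n/\max(\epsilon_n,n^{-1/2})\to\infty$. Under $f^{a,\beta_n}$, \eqref{eq:read} gives
\[
\widehat q_y=\tfrac12+O_p(n^{-1/2}),\qquad \widehat R_y=ER_y+O_p(n^{-1/2}),
\]
uniformly in $a\in[1/2,5/2]$. The difference $ER_1-ER_0$ is at least a constant multiple of $\beta_n/d$. The test $I(L^{\rm AS}>1+\epsilon_n)$ therefore has power tending to one, uniformly in $a$.

Let $\alpha_n$ be its size over $\mathcal M_0$. This is eventually positive, since every data value has positive probability. Theorem~\ref{thm:imitate} with $\alpha=\alpha_n$ gives $1-o(1)\le\alpha_n+o(1)$. The required arrays exist.

It remains to check the conditions. Mean exchangeability holds because $f_i(Z^{j\to y})$ is independent of $Z_j$ and the baseline is fair. Dissociation follows from conditional independence. With probability tending to one, both $\widehat q_y\ge1/4$ and at least $2^{-d-1}n$ egos have all neighbors in state one; the latter follows from \eqref{eq:read}.

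On these frames, positivity holds and the cell totals have variance $O(n)$. The total scaled score of \cite{Clark} is a linear combination of the $Y_i-f_i(Z)$ with bounded coefficients. The coefficient is at least $d/2$ for each ego just described, and $\Var(Y_i\mid Z)\ge3/16$. The score variance is therefore of order $n$. This gives the covariance condition and places the frame in the bounded-degree regime of \cite[Appendix B.3]{Clark}, where the rate conditions hold.
\end{proof}

\subsection{Growing degree}

Fix a $d$-regular network with an $(r,s)$-cover, and let $\mathcal I$ be its set of blocks. For $0<\eta\le1/200$ and $0<\theta\le1/(2\sqrt s)$, define
\begin{equation}\label{eq:hazard}
h_b(z)=\frac\eta r\exp\{\theta\widetilde X_b(z)\},
\end{equation}
where $\widetilde X_b$ is $X_b$ truncated to $[-2\sqrt s,2\sqrt s]$. Then $\eta/(er)\le h_b\le e\eta/r$, and we may take
\[
\nu=\frac{3\eta\theta\sqrt n}{2r}.
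\]
For a map $\chi$, put
\[
f_i^\chi(z)=\tfrac14+\tfrac12\max_{b\in\mathcal J_i}\chi_b(z),
\]
with an empty maximum equal to zero.

We first realize $Q_a$ by arrays that have real contagion. Let the $\xi_b$ be standard exponential variables, independent of one another and of $Z$. Set
\[
\chi_b^*(z)=I\{ah_b(z)\ge\xi_b\},\qquad f^*=f^{\chi^*}.
\]
Then $(Z,\chi^*(Z))$ has law $Q_a$, and every realization of $f^*$ belongs to $\mathcal M$. If each $N_i$ is the union of the blocks in $\mathcal J_i$, then $f^*$ is local.

\begin{lemma}\label{lem:threshold}
For $a\in[1/2,5/2]$, the realized risk difference of $f^*$ satisfies
\[
P\Bigl(\tau<\frac{\eta\theta}{200r}\Bigr)\le p_*:=28\eta+\frac{96rs}{n\eta\theta},
\]
where the probability is over $(Z,\xi)$.
\end{lemma}

\begin{proof}
Let $b(j)$ be the block containing $j$. Uncovered rows have nonnegative effects. For a covered row,
\[
2D_jf_i^*=D_j\chi^*_{b(j)}\prod_{b\in\mathcal J_i\setminus\{b(j)\}}(1-\chi_b^*).
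\]
Thus $\tau\ge G_1-G_2$, where, with sums over covered rows,
\[
G_1=\frac1{2m}\sum_{(i,j)}D_j\chi^*_{b(j)},\qquad
G_2=\frac1{2m}\sum_{(i,j)}D_j\chi^*_{b(j)}\sum_{b\in\mathcal J_i\setminus\{b(j)\}}\chi_b^* .
\]

Fix $j\in b$. With probability at least $3/4$, $|X_{b\setminus\{j\}}|\le\sqrt s$. In that case neither value of $Z_j$ triggers truncation, so $D_jh_b\ge\eta\theta/(er)$. Since $a\ge1/2$ and $ah_b\le7\eta/r\le1/2$,
\[
ED_j\chi_b^*\ge\frac34\cdot\frac{e^{-1/2}}2\cdot\frac{\eta\theta}{er}\ge\frac{\eta\theta}{12r}.
\]
At least half of the rows are covered, so $g:=EG_1\ge\eta\theta/(48r)$.

Grouped by block, $G_1$ is a sum of independent terms in $[0,s/(2n)]$. Hence $\Var(G_1)\le gs/(2n)$, and $P(G_1<g/2)\le2s/(ng)$. Independence across blocks and $E\chi_b^*\le7\eta/r$ give $EG_2\le7\eta g$. Thus $P(G_2>g/4)\le28\eta$. Outside these two events, $\tau\ge g/4\ge\eta\theta/(200r)$.
\end{proof}

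\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $L$ have coverage at least $1-\alpha$ over $\mathcal M$. Use \eqref{eq:hazard} with
\[
\theta=\eta\sqrt{r/k},\qquad \sigma=\theta/\sqrt\eta .
\]
Since $rs\le k$, we have $\theta\sqrt s\le\eta$ and $\sigma\le\sqrt\eta$. Let $\mathcal B(z)$ consist of the baselines that differ from $z$ in at most one coordinate. Then $\Delta_z(\Gamma)\le\theta$.

Let $\phi(z,C)$ be the probability that $L(z,Y)>1$ when the outcomes are independent with risks $1/4+\frac12\max_{b\in\mathcal J_i}C_b$. If $\chi$ is nondecreasing, then $f^\chi\in\mathcal M$, and its causal ratio equals one wherever $\chi$ is frozen. Coverage therefore implies \eqref{eq:size}.

Here $\alpha\sigma\nu=\frac32\eta^{5/2}$. Lemma~\ref{lem:coalition} gives an $a\in[1/2,5/2]$ with $Q_a\phi\le1/4+23\sqrt\eta$. Generate the data from $f^*$ with this $a$. Since
\[
\frac{rs}{n\theta}=\frac{s\sqrt{rk}}{n\eta}\le\frac{k^{3/2}}{n\eta}\le\frac{n^{-1/4}}\eta,
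\]
and since $\CRR\ge1+\tau$, Lemma~\ref{lem:threshold} yields
\[
P\Bigl(L\le1,\ \CRR\ge1+\frac{\eta^2}{200\sqrt{rk}}\Bigr)
\ge\frac34-23\sqrt\eta-28\eta-\frac{96}{\eta^2n^{1/4}} .
\]
For $\eta=10^{-4}$ and $n$ above an absolute constant, the right side exceeds $1/2$. The probability then exceeds $1/2$ for some fixed $\xi$, and hence for some fixed array in $\mathcal M$. This proves the theorem with $c=\eta^2/200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Let $\mathcal J_i$ be the $r$ blocks forming $N_i$, and let $\psi$ have size at most $\alpha$ over $\mathcal M_0$. Use \eqref{eq:hazard} with
\[
\theta=\eta s^{-1/4}\sqrt{r/k},\qquad \delta=4\theta\sqrt s,\qquad \sigma=\delta/\sqrt\eta .
\]
Then $\delta\le4\eta n^{-\gamma/2}$, $\sigma\le n^{-\gamma/2}/3$, and $\alpha\sigma\nu=6\eta^{5/2}$.

Take $\mathcal B(z)=\{z^{N_i\to0}:1\le i\le n\}$. Define $\phi$ as in the preceding proof, with $\psi$ in place of $I(L>1)$. For nondecreasing $\chi$, the array with components $f_i^\chi(z^{N_i\to0})$ belongs to $\mathcal M_0$. It agrees with $f^\chi$ wherever $\chi$ is frozen, so \eqref{eq:size} holds.

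We next use the fact that a random coalition meets each neighborhood in few blocks. Let $M(\Gamma)=\max_i|\Gamma\cap\mathcal J_i|$. Truncation gives $\Delta_z(\Gamma)\le\delta M(\Gamma)$. Under $p_z$, blocks enter $\Gamma$ independently, each with probability at most $\sigma/r$. A union bound gives
\[
p_z(M\ge l)\le n\sigma^l\le3^{-l}\qquad\text{for integers }l\ge2/\gamma .
\]
Since $e<3$, the mean of $Me^M$ under $p_z$ is bounded by a constant depending only on $\gamma$. Also $\sinh(2\delta M)\le2\delta Me^M$. The last term of \eqref{eq:coalition} is therefore at most a constant multiple of $\delta/\sigma=\sqrt\eta$. Hence, for some $a\in[1/2,5/2]$,
\begin{equation}\label{eq:power}
Q_a\phi\le\tfrac14+C_\gamma\sqrt\eta,
\end{equation}
where $C_\gamma$ does not depend on $\eta$.

Consider the local arrays $f^*$ with this $a$. Because $\tau\ge0$, Lemma~\ref{lem:threshold} and Markov's inequality show that, with $\xi$-probability at least $1-2p_*$,
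\[
\bar\tau(f^*)\ge\epsilon_*:=\frac{\eta\theta}{400r}=\frac{\eta^2}{400}\,s^{-1/4}(rk)^{-1/2}.
\]
If $\psi$ had power at least $1/2$ at every local array with $\bar\tau\ge\epsilon_*$, it would follow that $Q_a\phi\ge1/2-p_*$. Here
\[
p_*\le28\eta+\frac{96k^{7/4}}{\eta^2n}\le28\eta+\frac{96}{\eta^2n^{1/8}} .
\]
Choose $\eta$ small in terms of $\gamma$, and then $n$ large. This contradicts \eqref{eq:power}, so $\dete(A)\ge\epsilon_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Theorems~\ref{thm:margin} and~\ref{thm:detect} with $(r,s)=(d,1)$ give the universal lower bounds. Theorem~\ref{thm:upper} and $\bar\lambda\le1$ give the universal upper bounds. Disjoint copies of $K_{d,d}$ form a blow-up with $(r,s)=(1,d)$, so they attain both upper endpoints.

Blowing up a graph preserves its nonzero normalized singular values. On a blow-up of an $r$-regular near-optimal expander with $r\le k$, therefore,
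\[
\bar\lambda^2\le\frac1k+\frac{C_0^2}r\le\frac{1+C_0^2}r .
\]
Theorems~\ref{thm:margin} and~\ref{thm:upper} give $(rk)^{-1/2}\lesssim\mar(A)\lesssim\omega\lesssim(rk)^{-1/2}$. The case $s=1$, together with the second part of Theorem~\ref{thm:upper}, gives the first row of the table. For a network with a $(1,s)$-cover, the same chain holds with $r=1$, because $\bar\lambda\le1$.
\end{proof}

\end{document}
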